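\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\F}{\mathbb{F}}
\newcommand{\goal}{\mathrm{goal}}
\newcommand{\spare}{\mathrm{spare}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}

\begin{document}
\title{Observability of Boolean control networks: A threshold at two nonlinear nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The four types of observability of Boolean control networks (BCNs) coincide for affine networks and differ in general, and two of them are decided by a subset construction. We ask how much nonlinearity is needed to make the types differ, and how much to make these two difficult. One AND gate suffices to make the types differ. Nevertheless, if at most one node is nonlinear, the two difficult types reduce to pairwise distinguishability and a condition on the first $n$ inputs, where $n$ is the number of state nodes. They are then witnessed by input sequences of length at most $N^2$, where $N=2^n$, and for a fixed number of input nodes they are decidable in time polynomial in $N$. With two nonlinear nodes and three input nodes, length $2^{N^{\varepsilon}}$ can be necessary, and both types are PSPACE-complete in algebraic form and EXPSPACE-complete in circuit form. For the single-experiment type, EXPSPACE-completeness persists when the whole network consists of XOR gates, constants and three AND gates.
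\end{abstract}

\section{Introduction}

In 2009, Cheng and Qi \cite{CQ} defined a {\it Boolean control network} (BCN) to be observable if each initial state can be recognized with a suitable input sequence. We call this type I. In 2010, Zhao et al. \cite{ZQC} asked only that each pair of states be distinguishable (type II). In 2011, Cheng and Zhao \cite{CZ} required a single input sequence that serves all states (type III), and in 2013, Fornasini and Valcher \cite{FV} required this of all long input sequences (type IV). Also in 2013, Laschov et al. \cite{LME} proved {\bf NP}-hardness. In 2014, Zhang and Zhang \cite{ZZ} decided all four types by means of the {\it weighted pair graph}. Types II and IV are path conditions in this graph, whereas their tests for types I and III run on sets of its vertices and take time doubly exponential in the number of nodes. They also proved that the four types are different, and read this as a manifestation of nonlinearity. Later developments are surveyed in \cite{Zs}.

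This reading raises a quantitative question. {\it How much nonlinearity does it take to separate the four types, and how much to make types I and III difficult?} To our knowledge the question has not been studied. Work on special networks usually restricts the functions allowed at every node, as for conjunctive networks \cite{WM} and for AND-OR, XOR and nested canalyzing networks \cite{SCA}, or concerns feedback shift registers \cite{ZPKL}. The closest result is due to Lee and Yannakakis \cite{LY}. For general finite-state machines, they showed that the counterparts of types I and III are {\bf PSPACE}-complete and can require exponentially long input sequences. For machines described by circuits, one then expects {\bf EXPSPACE}-completeness (cf. \cite{PY}). These arguments give no constant bound on the number of nonlinear nodes. Simulating a network one node at a time does not readily give one either, because observability concerns all initial states, including those in the middle of a simulated step.

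In this paper, we answer the question in terms of the number of nonlinear nodes. Let $n$ be the number of state nodes and $N=2^n$.

Firstly, one nonlinear node, and even one AND gate, separates the four types. With one nonlinear node, however, the differences among types I, II and III are confined to the first $n$ steps. This gives input sequences of length at most $N^2$ and, for a fixed number of input nodes, tests that take time polynomial in $N$.

Secondly, with two nonlinear nodes and three input nodes, types I and III are complete for the same complexity classes as for arbitrary BCNs, and length $2^{N^\varepsilon}$ can be necessary. Thus the threshold is exactly two nodes.

Thirdly, for type III the nonlinear part can have constant size: three AND gates already give {\bf EXPSPACE}-completeness. We do not settle the case of two AND gates.

Section \ref{s2} contains the definitions. Sections \ref{s3}, \ref{s4} and \ref{s5} prove the three results in turn, and Section \ref{s6} lists what remains open.

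\section{Preliminaries}\label{s2}

\subsection{Boolean control networks and their observability}

Let $\F=\{0,1\}$ be the field with two elements. We consider the BCN
\begin{equation}\label{bcn}
x(t+1)=f(u(t),x(t)),\qquad y(t)=h(x(t)),
\end{equation}
where $x\in\F^n$, $u\in\F^m$, $y\in\F^q$ and $n,m\ge1$. A {\it word} is a finite input sequence. For distinct initial states $x,x'$, a word $U$
\begin{itemize}
\item {\it separates} $x,x'$ if it produces different output sequences $y(0),\dots,y(|U|)$ from them;
\item {\it confuses} $x,x'$ if it does not separate them and drives them to the same state.
\end{itemize}
A confusing word labels a path to the diagonal in the weighted pair graph of \cite{ZZ}. No extension of it separates the pair.

\begin{definition}[\cite{ZZ}]
BCN \eqref{bcn} is (observable) of
\begin{itemize}
\item {\it type I} if for each state some word separates it from all other states;
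\item {\it type II} if each pair of distinct states is separated by some word;
\item {\it type III} if some word separates all such pairs;
\item {\it type IV} if every infinite input sequence has a prefix that separates all such pairs.
\end{itemize}
For types I and III, we denote by $\ell_{\rm I}$ and $\ell_{\rm III}$ the least bound on the word length for which the definition holds.
\end{definition}

Clearly IV $\Rightarrow$ III $\Rightarrow$ I $\Rightarrow$ II.

A BCN is in {\it algebraic form} if it is given by the truth tables of $f$ and $h$, equivalently by the logical matrices $L$ and $H$ of \cite{CQ}. It is in {\it circuit form} if $f$ and $h$ are given by Boolean circuits. Types I and III can be tested by guessing a word letter by letter and storing the current states of the pairs not yet separated. By Savitch's theorem, they are in {\bf PSPACE} in algebraic form, and hence in {\bf EXPSPACE} in circuit form. So only hardness has to be shown in the completeness results below.

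\subsection{Measures of nonlinearity}

\begin{definition}
A state or output node is {\it nonlinear} if its component of $(f,h)$ is not an affine function of $(u,x)$ over $\F$. The {\it nonlinear rank} $\rho$ is the dimension of the span of all components of $(f,h)$ modulo affine functions. The BCN {\it has $r$ AND gates} if $(f,h)$ is given by a circuit made of XOR gates, constants and $r$ two-input AND gates.
\end{definition}

The rank $\rho$ is at most the number of nonlinear nodes. It is also at most the number of AND gates, since each component is an affine function plus a sum of outputs of AND gates. If $\rho=0$, the difference of two output sequences does not depend on the input, and the four types coincide.

\subsection{Flip systems}

Our lower bounds start from the following form of space-bounded computation.

\begin{definition}
A {\it flip system} of order $k$ has {\it cells} and {\it instructions}, both indexed by $\F^k$. A {\it configuration} $\xi$ assigns a bit to each cell. Each instruction has $\gamma$ {\it guards} $(i,b)\in\F^k\times\F$, not necessarily distinct, and a set of cells that it flips. It is {\it enabled} if $\xi(i)=b$ for all its guards. There are two special cells, $\goal$ and $\spare$. No guard mentions $\goal$, some instruction flips $\goal$, and no instruction flips $\spare$. A {\it solution} is a sequence of instructions, each enabled in its turn, that leads from the zero configuration to one with $\xi(\goal)=1$.
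\end{definition}

A flip system is given by tables, or by circuits that list the guards of an instruction and decide whether it flips a given cell.

\begin{proposition}\label{flip}
For a suitable constant $\gamma\ge1$, the existence of a solution is {\bf PSPACE}-hard for tables and {\bf EXPSPACE}-hard for circuits. For all large $k$, there is a solvable system of order $k$, with circuits of size $k^{O(1)}$, whose solutions have length at least $2^{2^{k-O(1)}}$.
\end{proposition}

\begin{pf}
Fix a deterministic one-tape Turing machine, and give it $2^j$ squares. Encode each square, together with the machine state if the head is there, by a constant number of cells. For each two adjacent squares and each content of them that causes a move between them, create an instruction. Its guards describe this content. It flips the cells that the move changes, and also $\goal$ if the move accepts and halts. Complement the meaning of the cells that are initially $1$, and let unused instructions flip nothing. Then $k=j+O(1)$, and a shortest solution is the accepting computation.

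Apply this to a machine for a {\bf PSPACE}-complete language with logarithmic $j$, to a machine for an {\bf EXPSPACE}-complete language with polynomial $j$, and to a binary counter.
\end{pf}

We fix this $\gamma$ from now on.

\section{Determining the observability of BCNs with one nonlinear node}\label{s3}

\subsection{Paths to the diagonal}

We first show that along a path to the diagonal, the difference of the two states evolves linearly and independently of the input. The subspace $V$ below is the weakly unobservable subspace of linear control theory \cite[Ch.~7]{TSH}, with the nonlinear term regarded as an unknown input.

\begin{theorem}\label{lin}
Let BCN \eqref{bcn} be of type II with $\rho\le1$. There are a subspace $V\subset\F^n$ and a linear map $Z:V\to V$ such that, whenever a word $U$ confuses $x,x'$, the differences $d(t)=x(t)+x'(t)$ lie in $V$ and satisfy $d(t)=Z^td(0)$. In particular, the prefix of $U$ of length $\min(n,|U|)$ already confuses $x,x'$.
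\end{theorem}

\begin{pf}
Write $(f,h)$ as an affine map plus $(E,D)\varphi(u,x)$, where $E\in\F^n$, $D\in\F^q$ and $\varphi$ is a Boolean function. Let $A$ and $C$ be the coefficient matrices of $x$ in the affine parts of $f$ and $h$. Two trajectories with the same input satisfy
\begin{equation}\label{diff}
\begin{split}
d(t+1)&=Ad(t)+E\pi(t),\\
y(t)+y'(t)&=Cd(t)+D\pi(t),
\end{split}
\end{equation}
where $\pi(t)\in\F$ is the difference of their values of $\varphi$.

Write $d\to d'$ if $d'=Ad+E\pi$ and $Cd+D\pi=0$ for some $\pi\in\F$. This relation is linear. Hence the set $V$ of vectors that begin an infinite chain $d\to d'\to\cdots$ is a subspace, and each element of $V$ has a successor in $V$.

Suppose some element has two successors in $V$. Subtracting them gives $0\ne E\in V$ and $D=0$. Every $d\in V$ then satisfies $Cd=0$ and $Ad\in V$. By \eqref{diff}, the trajectories from $0$ and $E$ keep their difference in $V$ under every input, and are never separated. This contradicts type II. So each $d\in V$ has exactly one successor $Zd$ in $V$, and $Z$ is linear.

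Let $U$ confuse $x,x'$, and extend $U$ to an infinite input sequence. The differences form an infinite chain, so they lie in $V$ and $d(t)=Z^td(0)$. Finally, $Z^{|U|}d(0)=0$ implies $Z^nd(0)=0$, because $\dim V\le n$.
\end{pf}

\subsection{Criteria for types I and III}

\begin{theorem}\label{crit}
Consider BCN \eqref{bcn} with $\rho\le1$.
\begin{enumerate}
\item It is of type III iff it is of type II and some word of length $n$ confuses no pair. In this case $\ell_{\rm III}\le N^2$.
\item It is of type I iff it is of type II and, for each state $x$, some word of length $n$ confuses no pair containing $x$. In this case $\ell_{\rm I}\le N^2$.
\end{enumerate}
\end{theorem}

\begin{pf}
``only if'': Pad a word given by the definition to length at least $n$. Its prefix of length $n$ cannot confuse a pair that the word separates.

``if'': Call all pairs relevant in 1), and those containing the fixed state $x$ relevant in 2). Start with the given word of length $n$. By Theorem \ref{lin}, no extension of it confuses a relevant pair. So a relevant pair that the current word does not separate is driven to two distinct states. By type II and Moore's bound \cite{Mo}, two distinct states are separated by a word of length less than $N$. Append such a word and repeat.

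In 1), each repetition increases the number of distinct output sequences. In 2), it decreases the number of states not separated from $x$. Hence there are at most $N-1$ repetitions, and the final length is at most $n+(N-1)^2\le N^2$.
\end{pf}

\begin{corollary}\label{alg}
For BCNs with $\rho\le1$, types I and III are decidable in time $N^{O(m)}$ in algebraic form, and in polynomial space in circuit form.
\end{corollary}

\begin{pf}
Type II is a reachability condition on pairs of states. The other condition of Theorem \ref{crit} is checked by running each of the $2^{mn}=N^m$ words of length $n$ on each pair.
\end{pf}

\subsection{Nonequivalence with one AND gate}

\begin{example}\label{ex}
Each BCN below has one input node and one AND gate. We write $x^+$ for $x(t+1)$.
\begin{enumerate}
\item Let $x^+=(x_1,\,ux_1)$ and $y=x_2$. The letter $1$ separates all pairs, but $00\cdots$ never reveals $x_1$. This BCN is of type III and not of type IV.
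\item Let $x^+=(0,\,x_2,\,x_1(x_2+u))$ and $y=(x_2,x_3)$. The letter $x_2+1$ separates $x$ from all other states, but each letter $u$ confuses $(0,u,0)$ and $(1,u,0)$. This BCN is of type I and not of type III.
\item Let $x^+=(0,\,0,\,x_1+ux_2)$ and $y=x_3$. Each pair is separated by one of the two letters, but each letter $u$ confuses every $x$ with $x+(u,1,0)$. This BCN is of type II and not of type I.
\end{enumerate}
\end{example}

\section{Hardness of observability of BCNs with two nonlinear nodes}\label{s4}

Fix a flip system of order $k$. As in Kozen's treatment of automata intersection \cite{Ko}, which also underlies \cite{LY}, the input proposes a computation and different initial states check different cells. We have to do this while changing only one bit per step, and while keeping control of all other initial states.

\subsection{A ring driven by commands}

Let $\nu=2k+7$ and $K=(2\gamma+1)\nu$. Both constructions contain a {\it buffer} and a {\it ring}. The buffer consists of shift registers that store the last $2K$ values of two input nodes $u,v$. Its initial content is regarded as the input at negative times. The ring is a register $z\in\F^\nu$ with
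\[
z^+=(z_2,\dots,z_\nu,\,z_1+\varphi).
\]
Among these nodes, only the last node of the ring is nonlinear.

For a residue $j$ modulo $\nu$, the {\it content in frame $j$} at time $t$ is $z(t)$ rotated back by $t-j$ steps. It is constant while $\varphi=0$. A {\it token} is a content of the form
\[
[i,e,b]=1\,0^{k+3}\,1\,i\,e\,b,\qquad i\in\F^k,\quad e,b\in\F.
\]
Here $i$ is a cell, $e$ an error flag and $b$ a value. A token has exactly one cyclic run of $k+3$ zeros. Therefore a token in one frame is not a token in any other frame.

A {\it command} starts at time $t$ if $v(t-1)=1$ and $v=0$ at the $K$ preceding times. Its name is given by the values of $u$ at the $k+2$ times before $t$. It occupies the steps $t,\dots,t+K-1$, which form $2\gamma+1$ {\it passes} of $\nu$ steps. It works in frame $t\bmod\nu$: the $r$-th step of a pass may change the $r$-th coordinate of the content, in a way that depends on the whole content. We set $\varphi=0$ at all steps for which no action is specified.

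Commands never overlap. The buffer determines the current command and its current step, so any such specification defines $\varphi$. After $2K$ zero inputs the buffer is zero, and from then on we can issue any commands in any frames.

The BCNs below have $n=O(k)$. In both forms, they are computable in polynomial time from the corresponding form of the flip system.

\subsection{Type III}

Consider a system $x^+=F(u,x)$ and a Boolean function $\chi(x)$. A word is {\it forcing} if it drives every state to a state with $\chi=1$ (cf. \cite{Ry}). The {\it one-shot extension} of $(F,\chi)$ is the BCN obtained as follows. Add an input node $w$ and a state node $s$ with
\[
s^+=s+ws,
\]
add $ws\chi(x)$ to the update function of one chosen node of $x$, and set $y=x$.

\begin{proposition}\label{shot}
The one-shot extension is of type III iff a forcing word exists, and then $\ell_{\rm III}$ exceeds the least length of a forcing word. It is of type I if each state $x$ can individually be driven to $\chi=1$.
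\end{proposition}

\begin{pf}
The only pairs not separated at time $0$ are the pairs $(x,0),(x,1)$. Their trajectories differ only in $s$ until $w=1$ for the first time. That step separates them if $\chi=1$, and confuses them if $\chi=0$.
\end{pf}

\begin{theorem}\label{t3}
For BCNs with three input nodes and at most two nonlinear nodes, deciding type III is {\bf PSPACE}-complete in algebraic form and {\bf EXPSPACE}-complete in circuit form, even if the BCN is known to be of type I. For some $\varepsilon>0$, there are arbitrarily large such BCNs of type III with $\ell_{\rm III}\ge2^{N^\varepsilon}$.
\end{theorem}

\begin{pf}
Let $F$ consist of the buffer and the ring, with the following commands. They act only on contents that are tokens in their frame.
\begin{itemize}
\item $\mathrm{run}(a)$, for an instruction $a$: the first pass sets $e:=1$ in $[i,e,b]$ if $(i,b+1)$ is a guard of $a$. The second pass flips $b$ if $a$ flips $i$.
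\item $\mathrm{reset}$: the first pass sets $b:=0$, and the second sets $e:=0$.
\end{itemize}
Let $\chi=0$ iff $z$ is a rotation of $[\goal,0,0]$ or of a token with $e=1$. Form the one-shot extension at the last ring node. Only this node and $s$ are nonlinear.

The extension is of type I. Indeed, apply $2K$ zero inputs to a given state. If the content is a token in some frame, reset it in that frame. If its cell is $\goal$, also run an instruction that flips $\goal$. Now $\chi=1$.

Suppose the flip system has a solution, ending in $\xi$. Apply $2K$ zero inputs. Then, in each of the $\nu$ frames in turn, issue a reset and run the solution. Commands in one frame do not affect the tokens of another, so every token ends as $[i,0,\xi(i)]$. This word is forcing.

Conversely, let $U$ be forcing. Follow the initial states with zero buffer and contents $[i,0,0]$ in frame $0$, one for each cell $i$. At time $t$ their contents are tokens $[i,e_i,b_i]$. We claim that either some $e_i=1$, or the configuration $(b_i)$ is reachable from zero by at most $t$ enabled instructions.

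Raising flags preserves the claim. If all flags are zero when $\mathrm{run}(a)$ flips the values, then its first pass found no violated guard, so $a$ is enabled. A reset makes the configuration zero before it lowers the flags. This proves the claim.

At time $|U|$, all flags are zero and $b_{\goal}=1$. So there is a solution of length at most $|U|$. The theorem now follows from Propositions \ref{flip} and \ref{shot}, since $N=2^{O(k)}$.
\end{pf}

\subsection{Type I}

For type I, all cells must be checked against one reference state. We hide the ring, and let a failed check turn its content into zero.

\begin{theorem}\label{t1}
For BCNs with three input nodes and at most two nonlinear nodes, deciding type I is {\bf PSPACE}-complete in algebraic form and {\bf EXPSPACE}-complete in circuit form, even if the BCN is known to be of type II. For some $\varepsilon>0$, there are arbitrarily large such BCNs of type I with $\ell_{\rm I}\ge2^{N^\varepsilon}$.
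\end{theorem}

\begin{pf}
Let the buffer also store a third input $w$, and add a state node $o$. The output consists of the buffer and $o$. A step of a command is {\it armed} if $w=1$ at this step and at all earlier steps of the command. In this proof, tokens are the contents $[i,b]:=[i,0,b]$.

Let $\iota=10\cdots0$. For a token $\tau$, the linear map
\[
\Lambda_\tau(z)=z+z_1(\tau+\iota)
\]
on contents is an involution that exchanges $\tau$ and $\iota$. It does not change the first coordinate, so it can be carried out in the last $\nu-1$ steps of a pass, each step being a linear bijection.

A {\it test of $\tau$} consists of two passes that both apply $\Lambda_\tau$, armed or not. In addition, the first step of the second pass, if armed, replaces the content $\iota$ by $0$. In that case the test sends $\tau$ to $0$ and fixes every other content. Otherwise it is the identity.

Each command performs at most $\gamma$ tests in its first $2\gamma$ passes. The steps of its last pass act only if they are armed.
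\begin{itemize}
\item $\mathrm{run}(a)$ tests $[i,b+1]$ for each guard $(i,b)$ of $a$. Its last step flips the value of each token whose cell is flipped by $a$.
\item $\mathrm{reset}$ has no tests. Its last step sets the value of each token to $0$.
\item $\mathrm{read}(i)$, for $i\in\{\goal,\spare\}$, tests $[i,0]$. Its last pass copies the content to $o$, one coordinate per step.
\end{itemize}
At all other steps $o^+=0$. Only $o$ and the last ring node are nonlinear. Note that the zero content never changes.

{\it Nonzero contents.} States that differ in the buffer or in $o$ are separated at time $0$. For a given buffer, a step with $w=0$ acts on the ring as a linear bijection. Hence $2K$ zero inputs clear the buffer and $o$, keep distinct contents distinct, and keep nonzero contents nonzero.

Now let $z\ne0$ be the content in frame $0$. Choose $i\in\{\goal,\spare\}$ with $z\ne[i,0]$, and issue a fully armed $\mathrm{read}(i)$ in this frame. The test fixes $z$ and sends no other content to $z$, and the last pass displays the content. So each state with nonzero content can be separated from all others. In particular, the BCN is of type II.

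{\it Zero content, given a solution.} After $2K$ zero inputs, issue a reset, the runs of the solution, and $\mathrm{read}(\goal)$, all fully armed and in one frame. After the reset and after each run, every token that can be present is of the form $[i,\xi(i)]$, where $\xi$ is the current configuration. Thus no test meets its token, and no nonzero content becomes zero. The read then separates the zero content from all others. So the BCN is of type I.

{\it The converse.} Let $U$ separate the all-zero state from all others. Call {\it rivals} the trajectories that start with zero buffer, $o=0$, and a rotation of some $[i,0]$ in the ring. No rival is separated from the all-zero state before an armed step occurs in the last pass of a read. So $U$ contains such a step. Before the first one, no rival becomes zero, since it would then be confused with the all-zero state.

We claim that, between commands and up to this read, the rivals that are tokens in frame $j$ have exactly the contents $[i,\xi_j(i)]$, $i\in\F^k$. Here $\xi_j$ is a configuration reachable with at most one enabled instruction per command so far. Initially $\xi_j=0$. Since no rival becomes zero, the tests have no net effect on the rivals. The last step of a command in frame $j$ affects only the tokens of that frame, and only if it is armed. For a reset, it makes $\xi_j$ zero. For $\mathrm{run}(a)$, all tests were then armed and met no rival, so $a$ is enabled in $\xi_j$, and the step executes $a$. This proves the claim.

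Let the read in question be $\mathrm{read}(i)$ in frame $j$. Its test was armed, so $\xi_j(i)=1$. As $\spare$ is never flipped, $i=\goal$. Hence there is a solution of length at most $|U|$, and Proposition \ref{flip} completes the proof.
\end{pf}

\section{Hardness of observability of BCNs with three AND gates}\label{s5}

The function $\varphi$ of Section \ref{s4} contains the circuits of the flip system. We now evaluate such circuits with a single AND gate that is reused over time. The delays are taken from a Sidon set \cite{ET}, so that values meant for different uses of the gate do not interfere. Taps with distinct differences are also familiar from the design of filter generators \cite{Go}.

Fix a flip system of order $k$ given by circuits. For each cell $i$, define an automaton over $\{0,1\}$ as follows. It cuts its input into instructions of $k$ bits. For each complete instruction it updates two bits $e,b$, initially zero, as $\mathrm{run}$ does in the proof of Theorem \ref{t3}. It accepts iff $e=0$ and, in case $i=\goal$, also $b=1$.

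A word is accepted by all these automata iff its complete instructions form a solution. We encode their states in $\F^l$, with $l=O(k)$ and initial state $0$. The transition function $\delta(i,\omega,a)$, for a state $\omega$ and a letter $a$, has a circuit of polynomial size, and so has acceptance.

\subsection{The network}

Let $\kappa$ be the least odd integer with $\kappa\ge k+2$. Consider three binary signals driven by one input node $u$:
\begin{equation}\label{net}
\begin{split}
\theta(t)&=\theta(t-1)+\dots+\theta(t-\kappa+1),\\
c(t)&=u(t)\bigl(1+c(t-1)+\dots+c(t-T+1)\bigr),\\
g(t)&=\alpha(t)\beta(t),
\end{split}
\end{equation}
where
\begin{align*}
\alpha(t)&=g(t-1)+\sum_{\sigma\in\mathcal P}c(t-\sigma),\\
\beta(t)&=\theta(t)+c(t-\sigma_J)+\sum_{d\in\mathcal D}g(t-d).
\end{align*}
The integer $T\ge\kappa$, the sets $\mathcal P,\mathcal D\subset[1,T]$ and the integer $\sigma_J\in[1,T]$ are chosen below, with $|\mathcal D|$ even. The state at time $t$ stores the previous $\kappa-1$ values of $\theta$ and the previous $T$ values of $c$ and $g$. Thus $\beta$ is a linear function of the state.

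The sequence $\theta$ has period $\kappa$, and any $\kappa-1$ consecutive values of it can be prescribed. Any $\kappa$ consecutive values have sum zero, and so include a zero, because $\kappa$ is odd.

A state is {\it clean} if all stored values of $c$ and $g$ are zero.

\begin{proposition}\label{flush}
The word $0^{4T}$ drives every state of \eqref{net} to a clean state.
\end{proposition}

\begin{pf}
For $t\ge T$, all terms in $c$ vanish and $g(t)=g(t-1)\beta(t)$. Suppose $g=1$ throughout $[T,3T)$. Since $|\mathcal D|$ is even, $\theta=\beta=1$ throughout $[2T,3T)$, which is impossible. So $g$ vanishes at some time in $[T,3T)$, and from then on.
\end{pf}

From a clean state, the {\it pulses}, i.e., the times with $c=1$, do not depend on $\theta$ and are at least $T$ apart. Every sequence of times with this spacing can be produced by an input. In the next two subsections the initial state is clean and the input is arbitrary.

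\subsection{Rounds and blocks}

A pulse at time $t_0$ begins a {\it round}, whose {\it position} $p$ is the time $t_0+p$. Within the round, write $\theta_j=\theta(t_0+j)$. Each round has $J$ blocks, where $J$ is fixed in the next subsection. Put
\begin{gather*}
S=2\kappa,\qquad W=(l+2)S,\qquad \sigma_\lambda=2W(\lambda+2J\lambda^2),\\
R=\sigma_J+W,\qquad T=2R.
\end{gather*}
All these numbers are multiples of $\kappa$. For $1\le\lambda\le J$, {\it block} $\lambda$ consists of the positions $\sigma_\lambda+p$ with {\it offset} $0\le p<W$. Its {\it entries} are the values of $g$ there. Entries at offsets outside $[0,W)$ are understood to be zero.

If $\sigma_\lambda+\sigma_\mu=\sigma_{\lambda'}+\sigma_{\mu'}$, then the two pairs of indices have the same sum and the same sum of squares, because $|\lambda+\mu-\lambda'-\mu'|<2J$. Hence they are the same unordered pair. This is the Sidon property.

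The elements of $\mathcal P$ are positions in blocks $1,\dots,J-1$, called {\it slots}. The set $\mathcal D$ consists of
\begin{itemize}
\item the delays $\sigma_\mu-\sigma_\lambda+r$ of certain {\it taps} $(\lambda,\mu,r)$, where $\lambda<\mu$ and $|r|<W$ (a tap used twice cancels);
\item the {\it carry} $T+\sigma_1-\sigma_{J-1}$;
\item the delay $R$, if it is needed to make $|\mathcal D|$ even.
\end{itemize}
The delays of taps are less than $R$, and the carry is greater than $R$.

\begin{proposition}\label{sidon}
Let $t$ be at offset $p$ of block $\mu$ of a round. Assume that before time $t$, the signal $g$ vanishes outside blocks $1,\dots,J-1$ of the rounds. Then $\sum_{d\in\mathcal D}g(t-d)$ is the sum of
\begin{enumerate}
\item the entries at offset $p-r$ of block $\lambda$ of the same round, over all taps $(\lambda,\mu,r)$ into $\mu$;
\item if $\mu=1$ and the previous round began $T+\Delta$ steps before this one, the entry at offset $p+\Delta$ of block $J-1$ of that round.
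\end{enumerate}
\end{proposition}

\begin{pf}
Let the round begin at $t_0$. The blocks of earlier rounds end before $t_0-R$, so delays of at most $R$ do not reach them. The delay $R$ reads a time before $t_0$, and therefore contributes zero.

A tap $(\lambda',\mu',r)$ reads offset $p'$ of block $\lambda$ iff
\[
\sigma_\mu+\sigma_{\lambda'}-\sigma_{\mu'}-\sigma_\lambda=p'-p+r.
\]
The left side is a multiple of $2W$, and the right side has absolute value less than $2W$. So both vanish. Since $\lambda'\ne\mu'$, the Sidon property gives $\mu'=\mu$ and $\lambda'=\lambda$.

The carry reads a time before $t_0$. If there is a previous round, this time is its position $\sigma_{J-1}+(\sigma_\mu-\sigma_1)+p+\Delta$, which lies beyond block $J-1$ when $\mu>1$.
\end{pf}

\subsection{The computation in a round}

Away from the slots, $g(t)=g(t-1)\beta(t)$. At a slot with $g(t-1)=0$, we have $g(t)=\beta(t)$. So each slot starts a {\it run} of partial products of $\beta$. The run ends at the first zero of $\beta$, after which $g$ stays zero until the next slot.

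We now list the blocks in order. In each case the run ends within its block and before the next slot. By induction on time, the assumption of Proposition \ref{sidon} and the descriptions below therefore hold in every round.

{\it 1) Import.} Block $1$ has slots at the offsets $jS$, $0\le j\le l+1$. By 5) below, the previous block $J-1$ vanishes except at multiples of $S$. Among the $S$ positions that begin at a slot, $\beta$ therefore differs from $\theta$ at most once, while $\theta$ has at least two zeros. So the run ends among these positions. The entry at slot $j$ is $\theta_0+\eta_j$, where $\eta_j$ is the entry at offset $jS+\Delta$ of the previous block $J-1$. In the first round $\eta_j=0$.

{\it 2) Loading $\theta$.} For each $0\le j<\kappa$, take a block with one slot, at offset $j$, and no taps into it. Its run is $\theta_j,\theta_j\theta_{j+1},\dots$, and ends within $\kappa$ steps.

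Then, for each $j$, take a second block with one slot, at offset $j$. Give it one tap, which aligns the slot of the first block for $(j+1)\bmod\kappa$ with offset $j+1$. Here $\beta=\theta_j$ at offset $j$ and $\beta=0$ at offset $j+1$. So this block {\it holds} $\theta_j$, meaning that it has this bit at one fixed offset and zeros elsewhere.

One tap adds a held bit to $\beta$ at any chosen offset of a later block, with no other effect on any block. In all remaining blocks, we use such taps to cancel the term $\theta(t)$ at every offset.

{\it 3) Gates.} The blocks in this step and the next have one slot, at offset $0$. Let $x,x'$ be held bits. The choice $\beta=(x+x',0,\dots)$ gives a block that holds $x+x'$. The choice $\beta=(x,x',0,\dots)$ gives the entries $(x,xx',0,\dots)$.

Any block with entries $(x,x'',0,\dots)$ can be split into held bits. A tap from it with $r=-1$ gives a block that holds $x''$. A tap from it with $r=0$, together with $x''$ added at offset $1$, then gives a block that holds $x$. In particular, sums and products of held bits can be held.

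{\it 4) Reading the import.} Let $x_0\ge x_1\ge x_2$ be the entries of block $1$ at offsets $jS$, $jS+1$ and $jS+2$. The entry before them is zero. Two taps, with $r=-jS$ and $r=1-jS$, give
\[
\beta=(x_0,\;x_0+x_1,\;x_1+x_2,\dots),
\]
and hence the entries $(x_0,x_0+x_1,0,\dots)$. By 3), we can hold $x_0$ and then $\eta_j=x_0+\theta_0$.

{\it 5) Transition and export.} Let $i=(\theta_1,\dots,\theta_k)$ and
\[
\omega=\begin{cases}
\delta(i,(\eta_1,\dots,\eta_l),0)&\text{if }\eta_{l+1}=1,\\
\delta(i,(\eta_0,\dots,\eta_{l-1}),1)&\text{if }(\eta_l,\eta_{l+1})=(1,0),\\
0&\text{otherwise.}
\end{cases}
\]
Let $\zeta=1$ if $\omega$ is a rejecting state of automaton $i$, and $\zeta=0$ otherwise. Evaluate a circuit for $(\omega,\zeta)$ as in 3), after multiplying its inputs by $\theta_0$ and replacing the constant $1$ by $\theta_0$. This holds the bits of $\theta_0\omega$ and the bit $\theta_0\zeta$.

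Block $J-1$ has slots at the $l+2$ multiples of $S$. Taps add the bits of $\theta_0\cdot(0,\omega,1)$ at these slots. These bits are then its entries at the slots, and its other entries vanish. Block $J$ has no slot, and a tap adds $\theta_0\zeta$ at its offset $0$. Including the term $c(t-\sigma_J)$, we obtain
\begin{equation}\label{verdict}
\beta(t_0+\sigma_J)=1+\theta_0\zeta.
\end{equation}

This completes the construction. The number $J$ of blocks does not depend on their positions, and $J$ and $T$ are polynomial in the size of the circuits of the flip system.

Define the {\it word of a round} as follows. If $\Delta=0$ or $\Delta=S$, it is the word of the previous round followed by $0$ or $1$, respectively. In all other cases, including the first round, it is empty.

\begin{proposition}\label{sim}
In each round with $\theta_0=1$, the vector $\omega$ is the state of automaton $i$ after reading the word of the round.
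\end{proposition}

\begin{pf}
If $\Delta\in\{0,S\}$, then $\kappa$ divides $T+\Delta$, so the previous round had the same $\theta_0$ and $i$. It exported $(0,\omega',1)$, where $\omega'$ is its value of $\omega$. Thus $\eta=(0,\omega',1)$ if $\Delta=0$, and $\eta=(\omega',1,0)$ if $\Delta=S$. In all other cases $\eta_l=\eta_{l+1}=0$, and $\omega$ is the initial state. The claim follows by induction on the rounds.
\end{pf}

\subsection{Type III}

\begin{theorem}\label{gates}
For BCNs in circuit form with two input nodes and three AND gates, deciding type III is {\bf EXPSPACE}-complete. For some $\varepsilon>0$, there are arbitrarily large such BCNs of type III with $\ell_{\rm III}\ge2^{2^{n^\varepsilon}}$.
\end{theorem}

\begin{pf}
Take the one-shot extension of \eqref{net} with $\chi=\beta$, at the node that receives $g(t)$. The update function of this node becomes $(\alpha+ws)\beta$. The three AND gates are this product, the product $ws$, and the product defining $c$. By Propositions \ref{flip} and \ref{shot}, it suffices to show that a forcing word exists iff a solution exists, and that no forcing word is shorter than a shortest solution.

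``if'': Apply $0^{4T}$, which makes every state clean by Proposition \ref{flush}. Then produce pulses whose gaps $T$ and $T+S$ spell a solution, and stop at position $\sigma_J$ of the last round. By Proposition \ref{sim}, $\theta_0\zeta=0$ for every $\theta$. So $\beta=1$ by \eqref{verdict}.

``only if'': Let $U$ be forcing, and apply it to the clean states. First take $\theta\equiv0$. Then $g\equiv0$ by induction: as long as $g$ has been zero, $\beta(t)=c(t-\sigma_J)$, and $\alpha=0$ at position $\sigma_J$ of a round. Since $\beta(|U|)=1$, the time $|U|$ is position $\sigma_J$ of some round.

The rounds are the same for all clean states. For any cell $i$, we can choose $\theta$ so that $\theta_0=1$ and $(\theta_1,\dots,\theta_k)=i$ in this round. By \eqref{verdict} and Proposition \ref{sim}, automaton $i$ accepts the word of the round. So this word, whose length is at most $|U|$, spells a solution.
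\end{pf}

\section{Concluding remarks}\label{s6}

The nonequivalence of the four types and the difficulty of types I and III begin at different amounts of nonlinearity. The former needs one nonlinear node (Example \ref{ex}), and the latter needs two (Table \ref{tab}). Since ${\bf PSPACE}\ne{\bf EXPSPACE}$, the jump in circuit form does not rest on an unproved assumption.

\begin{table}[h]
\centering
\caption{Types I and III for a fixed number $m\ge3$ of input nodes}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
nonlinear nodes & at most one & two\\\hline
worst-case word length & $\le N^2$ & $\ge2^{N^\varepsilon}$\\
algebraic form & in {\bf P} & {\bf PSPACE}-complete\\
circuit form & in {\bf PSPACE} & {\bf EXPSPACE}-complete
\end{tabular}
\end{table}

When AND gates are counted, the answer is less complete. By Corollary \ref{alg} and Theorem \ref{gates}, the least number of AND gates for which type III is {\bf EXPSPACE}-hard is two or three, and we do not know which. We have also not proved an analogue of Theorem \ref{gates} for type I.

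\end{document}
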